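# SECOND ORDER BEHAVIOR OF PATTERN SEARCH BY BRACKETING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson showed that when generalized pattern search polls an orthonormal basis together with its negative infinitely often along a convergent refining subsequence, the limit is stationary and has nonnegative curvature along that basis, provided that the problem is unconstrained and the objective is twice continuously differentiable there. We prove this from one observation: a failed poll in two opposite directions brackets a local minimizer on a line. The necessary conditions of one-variable calculus hold exactly at that minimizer, and they pass to the limit. The same point yields Abramson's theorem on generalized second derivatives, now assuming only differentiability near the limit. It also yields his curvature condition for linear constraints, when an orthonormal basis for the null space of the active constraints is polled in both senses. No second differences or Taylor expansions are used.

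**Key words.** pattern search, derivative-free optimization, second order optimality conditions, bracketing, linear constraints

## 1. Introduction.

We study the limit points of generalized pattern search (GPS) for the problem

$$\min_{x\in X} f(x),\qquad X=\{x\in\mathbb R^n: Ax\ge b\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The case $X=\mathbb R^n$ is included.

The first order theory begins with Torczon [15], who treats smooth unconstrained problems. Lewis and Torczon [14] add linear constraints, and Audet and Dennis [4] recast both analyses in terms of refining subsequences and the Clarke [6] calculus.

Abramson [1] obtains second order conclusions. His central theorem says that a generalized second derivative is nonnegative along directions polled in both senses, if $f$ is continuously differentiable and its derivative in that direction is Lipschitz near the limit. From it he derives *pseudo-second order* conditions for twice continuously differentiable objectives, which exclude a class of saddle points. Abramson and Audet [2] extend the analysis to mesh adaptive direct search, and Dzahini and Wild [8] extend it to a stochastic setting. Abramson, Frimannslund and Steihaug [3] reach second order stationarity by using approximate Hessians. Gratton, Royer and Vicente [9] give a quantitative second order theory for methods with sufficient decrease. A survey appears in [13].

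Our aim is a simpler proof of the central theorem of [1] and of the pseudo-second order conditions. The earlier proofs known to us add the two inequalities of a failed poll, and must then relate the resulting second difference to a second derivative. We instead move from the iterate to the best point of the segment joining the two poll points. There the desired conditions hold exactly, so nothing has to be estimated.

The ingredients are classical. Three-point brackets underlie the line searches of Kiefer [11] and Brent [5], and passing to an interior extremum is the idea behind Rolle's theorem. Applying the mean value theorem to a failed poll is standard in the first order theory; see Kolda, Lewis and Torczon [12]. Our contribution is the use of the bracket to obtain the second order theorems. We do not address complexity bounds, or the separate results on local maximizers in [1, Section 4].

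Section 2 recalls the algorithm, and Section 3 describes the results to be proved and their existing proofs. Section 4 contains the new proof. It also contains two examples, independent of the proof, which show that two hypotheses of [1] must be understood as they are used in the proofs there. Section 5 concludes.

**Notation.** A finite set of vectors is identified with the matrix having those vectors as columns, and $e_i$ is the $i$th coordinate vector. Given $\hat x\in X$, the rows of $A$ active at $\hat x$ form the matrix $\hat A$, whose null space is $\mathcal N(\hat A)$. The tangent cone is $T_X(\hat x)=\{d:\hat Ad\ge0\}$, and $\hat x$ is a *KKT point* if $\nabla f(\hat x)^Td\ge0$ on this cone. We call $f$ *twice continuously differentiable at* $\hat x$ if it is twice differentiable near $\hat x$ and $\nabla^2f$ is continuous at $\hat x$.

## 2. Pattern Search Algorithms.

GPS works with a fixed finite set of directions $D$, feasible iterates $x_k$ and mesh sizes $\Delta_k>0$. Iteration $k$ may begin with a SEARCH among finitely many mesh points, such as points $x_k+\Delta_kDz$ with $z$ a nonnegative integer vector. If this gives no improvement, the POLL tries $x_k+\Delta_kd$ for $d$ in a positive spanning set $D_k\subseteq D$.

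A feasible trial point with a lower value becomes $x_{k+1}$, and the mesh size is then kept or increased. If there is none, the iterate is kept, the mesh size is reduced, and $x_k$ is called a *mesh local optimizer*. In that case

$$f(x_k)\le f(x_k+\Delta_kd)\quad\text{for all } d\in D_k \text{ with } x_k+\Delta_kd\in X.\tag{2.1}$$

The integrality conditions on $D$ and the precise update rules for $\Delta_k$ (see [4]) play no part in our proofs. The following terms come from [4] and [1], except for "refining pair."

**DEFINITION 2.1.** *A subsequence $\{x_k\}_{k\in K}$ of mesh local optimizers is* refining *if $\Delta_k\to0$ along $K$. Given a convergent refining subsequence, $d\in D$ is a* refining direction *if*

$$x_k+\Delta_kd\in X\quad\text{and}\quad f(x_k)\le f(x_k+\Delta_kd)\tag{2.2}$$

*for infinitely many $k\in K$. The directions $\pm d$ form a* refining pair *if, for infinitely many $k\in K$, (2.2) holds for both $d$ and $-d$.*

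**DEFINITION 2.2.** *The sets $D_k$* conform to $X$ *if there is an $\epsilon>0$ such that, for every $k$ and every boundary point $y$ of $X$ with $\|y-x_k\|<\epsilon$, some subset of $D_k$ generates the cone $T_X(y)$.*

## 3. Existing Second Order Results.

The standing assumptions A1–A3 of [1] are that the iterates are bounded, that $D$ contains generators of all tangent cones, and that the sets $D_k$ conform to $X$. Boundedness ensures that a convergent refining subsequence exists [4, 15]. The theorems of [1], like ours, take such a subsequence and its limit $\hat x$ as given.

For $f$ differentiable near $x$, let

$$f^{\circ\circ}(x;d,d)=\limsup_{y\to x,\ t\downarrow0}\frac{\nabla f(y+td)^Td-\nabla f(y)^Td}{t}.\tag{3.1}$$

This is the Clarke derivative of $\nabla f(\cdot)^Td$ in the direction $d$; compare [7, 10]. As usual, $y=x$ is allowed. Without a Lipschitz assumption the value may be infinite.

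We will prove the following results of [1].

- **The central theorem** [1, Theorem 5.3, Corollary 5.4]. Assume A1–A3, and let $\pm d$ be a refining pair. If $f$ is continuously differentiable and $\nabla f(\cdot)^Td$ is Lipschitz near $\hat x$, then $f^{\circ\circ}(\hat x;d,d)\ge0$. If $f$ is twice continuously differentiable at $\hat x$, then $d^T\nabla^2f(\hat x)d\ge0$.
- **The unconstrained pseudo-second order condition** [1, Theorem 5.9], which is Theorem 4.3 below.
- **Its linearly constrained form** [1, Theorem 5.15, Corollary 5.16], which is Theorem 4.4 below.

Two points of wording need care. First, the central theorem is stated in [1] for $d$ and $-d$ both refining, and its proof specifies that the two inequalities hold at the same iterations. This is our refining pair.

Second, the constrained theorem is proved in [1] for an orthonormal basis $W$ of $\mathcal N(\hat A)$ with $W\cup-W\subseteq D_k$ infinitely often. Its statement names a basis $V$ of $\mathbb R^n$ in the conclusion, and relies on a further assumption, A4, to supply $W$. We state the hypothesis on $W$ directly. Examples 4.2 and 4.6 show that the more literal readings of these two theorems are false.

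The proof in [1] rests on the identity

$$f^{\circ\circ}(x;d,d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-2f(y)+f(y-td)}{t^2},\tag{3.2}$$

whose derivation requires merging two nested limits. The Hessian inequality then follows by identifying $f^{\circ\circ}$ with the Hessian form. Stationarity is imported from the first order theory, and the eigenvalues are treated by a spectral decomposition.

For smooth $f$, the shortest earlier argument we know adds the Taylor expansions of $f(x_k\pm\Delta_kd)$ and controls the remainders, as is done in [9]. That argument needs a Hessian, so it does not reach the statement about $f^{\circ\circ}$. The gradient also cancels in the sum, so stationarity takes a second argument.

## 4. Second Order Theorems by Bracketing.

The following theorem contains the central theorem of [1]. It needs neither A1–A3 nor the Lipschitz hypothesis, and part (b) includes stationarity along $d$.

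**THEOREM 4.1.** *Let $\hat x$ be the limit of a refining subsequence, and let $\pm d$ be a refining pair.*

*(a) If $f$ is differentiable near $\hat x$, then $f^{\circ\circ}(\hat x;d,d)\ge0$.*

*(b) If $f$ is twice continuously differentiable at $\hat x$, then $\nabla f(\hat x)^Td=0$ and $d^T\nabla^2f(\hat x)d\ge0$.*

*Proof.* Consider the large $k\in K$ for which $f(x_k)\le f(x_k\pm\Delta_kd)$. The segment with ends $x_k\pm\Delta_kd$ shrinks to $\hat x$, so $f$ is continuous on it and has a minimum there. Since the midpoint is no worse than either end, the minimum is attained at a point $y_k=x_k+s_kd$ with $|s_k|<\Delta_k$. Thus $y_k\to\hat x$, and $t=0$ is a local minimizer of $t\mapsto f(y_k+td)$. Hence

$$\nabla f(y_k)^Td=0\qquad\text{and, in case (b),}\qquad d^T\nabla^2f(y_k)d\ge0.$$

Letting $k\to\infty$ proves (b).

For (a), we have $f(x_k+\Delta_kd)\ge f(y_k)$, so the mean value theorem gives $t_k\in(0,2\Delta_k)$ with $\nabla f(y_k+t_kd)^Td\ge0=\nabla f(y_k)^Td$. The quotient in (3.1) is therefore nonnegative along $(y_k,t_k)\to(\hat x,0)$. ∎

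The last step is a one-variable form of the necessary condition of Hiriart-Urruty, Strodiot and Nguyen [10], applied at $y_k$ rather than at $\hat x$.

The next example shows that no proof can dispense with polling $d$ and $-d$ at the same iterations.

**EXAMPLE 4.2.** Let $f(\xi,\eta)=\xi^2-\eta^2$ on $X=\mathbb R^2$. Take the positive basis $B=\{e_1,e_2,(-5,-1)\}$, and set

$$D=B\cup-B,\qquad p=(2,-1),\qquad \sigma_j=(-1/2)^j.$$

Iteration $2j$ starts at $\sigma_jp$ with mesh size $|\sigma_j|$, skips the SEARCH, and polls with $(-1)^jB$. The poll values are $8\sigma_j^2$, $4\sigma_j^2$ and $5\sigma_j^2$. All exceed $f(\sigma_jp)=3\sigma_j^2$, so the mesh size is halved. Iteration $2j+1$ searches at the mesh point $\sigma_jp+3\sigma_{j+1}p=\sigma_{j+1}p$, accepts it, and keeps the mesh size.

The even iterates form a refining subsequence with limit $0$, and A1–A3 hold. Both $e_2$ and $-e_2$ are refining directions, for even and odd $j$ respectively. Yet $f^{\circ\circ}(0;e_2,e_2)=e_2^T\nabla^2f(0)e_2=-2$.

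### 4.1. Results for Unconstrained Problems.

The first two conclusions below make up the pseudo-second order necessary condition of [1].

**THEOREM 4.3.** *Let $X=\mathbb R^n$, and let $f$ be twice continuously differentiable at the limit $\hat x$ of a refining subsequence $\{x_k\}_{k\in K}$. Let $V$ be an orthonormal basis of $\mathbb R^n$ with $V\cup-V\subseteq D_k$ for infinitely many $k\in K$. Then $\nabla f(\hat x)=0$, $v^T\nabla^2f(\hat x)v\ge0$ for all $v\in V$, and the eigenvalues of $\nabla^2f(\hat x)$ have a nonnegative sum.*

*Proof.* By (2.1), $\pm v$ is a refining pair for each $v\in V$. Theorem 4.1(b) shows that $V^T\nabla f(\hat x)=0$ and that $V^T\nabla^2f(\hat x)V$ has a nonnegative diagonal. Since $V^T=V^{-1}$, the gradient vanishes and $\nabla^2f(\hat x)$ has a nonnegative trace. ∎

### 4.2. Results for Linearly Constrained Problems.

With constraints, we must check that the poll points are feasible. The pseudo-second order condition of [1] also requires $\hat x$ to be a KKT point. This is known [4, 14], but we include the short standard argument for completeness.

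**THEOREM 4.4.** *Let the sets $D_k$ conform to $X$, and let $f$ be twice continuously differentiable at the limit $\hat x$ of a refining subsequence $\{x_k\}_{k\in K}$. Let $W$ be an orthonormal basis of $\mathcal N(\hat A)$ with $W\cup-W\subseteq D_k$ for infinitely many $k\in K$. Then $\hat x$ is a KKT point, $w^T\nabla^2f(\hat x)w\ge0$ for all $w\in W$, and the eigenvalues of $W^T\nabla^2f(\hat x)W$ have a nonnegative sum.*

*Proof.* If $\hat Ad\ge0$, then $x_k+\Delta_kd\in X$ for all large $k\in K$. Indeed, the step from the feasible point $x_k$ decreases no component of $\hat Ax$, and the remaining constraints hold strictly near $\hat x$. By (2.1), $\pm w$ is therefore a refining pair for each $w\in W$. By Theorem 4.1(b), $W^T\nabla^2f(\hat x)W$ has a nonnegative diagonal, and hence a nonnegative trace.

For large $k\in K$, some subset of $D_k$ generates $T_X(\hat x)$. This follows from conformity if $\hat x$ is on the boundary, and from positive spanning otherwise. As $D$ is finite, one such subset $E$ occurs infinitely often. For $d\in E$ and large such $k$, (2.1) and the mean value theorem give a point $z_k$ between $x_k$ and $x_k+\Delta_kd$ with $\nabla f(z_k)^Td\ge0$. In the limit, $\nabla f(\hat x)^Td\ge0$ for all $d\in E$, and so for all $d\in T_X(\hat x)$. ∎

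**REMARK 4.5.** If $x_k=\hat x$ for all large $k$, it suffices that $W\subseteq D_k$ infinitely often in $K$. The KKT argument does not involve $W$, and it gives $\nabla f(\hat x)^Tw=0$ for $w\in W$. By (2.1), $t=0$ is not a strict local maximizer of $t\mapsto f(\hat x+tw)$, so $w^T\nabla^2f(\hat x)w\ge0$. This recovers [1, Theorem 5.8], and also [1, Theorem 5.14] when read for a polled orthonormal basis of $\mathcal N(\hat A)$.

Assumption A4 of [1] is introduced to supply $W$. As worded, however, it asks for an orthonormal basis of the null space of the *$\epsilon$-active* constraints, those whose hyperplanes lie within $\epsilon$ of $x_k$. This is a basis of $\mathcal N(\hat A)$ when those constraints are exactly the ones active at $\hat x$. Otherwise it may be too small, as the next example shows.

**EXAMPLE 4.6.** Let $f(\xi,\eta,\zeta)=\zeta+\eta(\xi-\eta)$ and $X=\{\zeta\ge0,\ \eta\ge-1\}$. Take $\epsilon=2$, $x_0=0$, $\Delta_0=1/4$, no SEARCH, and $D_k=T\cup V\cup-V$, where

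$$T=\{\pm e_1,\ \pm(e_1+e_2),\ \pm e_3\},\qquad V=\tfrac13\{(1,2,2),\ (-2,-1,2),\ (2,-2,1)\}.$$

The basis $V$ is orthonormal. The symmetric set $T$ contains generators of every tangent cone. It also contains $e_1$, which spans the null space of the two $\epsilon$-active constraints at $0$.

From the origin, steps along $-e_3$ and $-V$ are infeasible, and $f\ge0$ along the other directions of $T$. For $v\in V$ and $0<\Delta\le1/4$, we have $f(\Delta v)\ge\Delta/3-8\Delta^2/9>0$. Thus $x_k=0$ for all $k$, and the hypotheses of [1, Theorem 5.15] hold as worded.

However, $v^T\nabla^2f(0)v=-16/9$ for the last vector of $V$. Moreover, $\mathcal N(\hat A)=\operatorname{span}\{e_1,e_2\}$, and the reduced Hessian on this space has trace $-2$. The curvature condition therefore fails for $V$ and for every orthonormal basis of $\mathcal N(\hat A)$.

## 5. Concluding Remarks.

When $f$ is continuous near the limit of a refining subsequence, each refining pair exhibits that limit as a limit of local minimizers along parallel lines. This fact has given the following results.

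- If $f$ is differentiable near the limit, the generalized second derivative is nonnegative along every refining pair (Theorem 4.1(a)).
- If $f$ is twice continuously differentiable at the limit, the slope is zero and the curvature is nonnegative along every refining pair (Theorem 4.1(b)).
- If, in addition, the poll sets conform to $X$ and contain an orthonormal basis of $\mathcal N(\hat A)$ and its negative infinitely often in the subsequence, then the limit is a KKT point whose Hessian, or reduced Hessian, has a nonnegative trace (Theorems 4.3 and 4.4).

The only analytic tools are the existence of a minimum on a segment, the one-variable conditions at an interior minimum, and the mean value theorem. The identity (3.2), the spectral decomposition and the appeal to the nonsmooth first order theory are not needed.

## REFERENCES

[1] M. A. ABRAMSON, *Second-order behavior of pattern search*, SIAM J. Optim., 16 (2005), pp. 515–530. Statement numbers refer to the manuscript version.

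[2] M. A. ABRAMSON AND C. AUDET, *Convergence of mesh adaptive direct search to second-order stationary points*, SIAM J. Optim., 17 (2006), pp. 606–619.

[3] M. A. ABRAMSON, L. FRIMANNSLUND, AND T. STEIHAUG, *A subclass of generating set search with convergence to second-order stationary points*, Optim. Methods Softw., 29 (2014), pp. 900–918.

[4] C. AUDET AND J. E. DENNIS, JR., *Analysis of generalized pattern searches*, SIAM J. Optim., 13 (2003), pp. 889–903.

[5] R. P. BRENT, *Algorithms for Minimization without Derivatives*, Prentice-Hall, Englewood Cliffs, NJ, 1973.

[6] F. H. CLARKE, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[7] R. COMINETTI AND R. CORREA, *A generalized second-order derivative in nonsmooth optimization*, SIAM J. Control Optim., 28 (1990), pp. 789–809.

[8] K. J. DZAHINI AND S. M. WILD, *Direct search for stochastic optimization in random subspaces with zeroth-, first-, and second-order convergence and expected complexity*, arXiv:2403.13320, 2024.

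[9] S. GRATTON, C. W. ROYER, AND L. N. VICENTE, *A second-order globally convergent direct-search method and its worst-case complexity*, Optimization, 65 (2016), pp. 1105–1128.

[10] J.-B. HIRIART-URRUTY, J.-J. STRODIOT, AND V. H. NGUYEN, *Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data*, Appl. Math. Optim., 11 (1984), pp. 43–56.

[11] J. KIEFER, *Sequential minimax search for a maximum*, Proc. Amer. Math. Soc., 4 (1953), pp. 502–506.

[12] T. G. KOLDA, R. M. LEWIS, AND V. TORCZON, *Optimization by direct search: New perspectives on some classical and modern methods*, SIAM Rev., 45 (2003), pp. 385–482.

[13] J. LARSON, M. MENICKELLY, AND S. M. WILD, *Derivative-free optimization methods*, Acta Numer., 28 (2019), pp. 287–404.

[14] R. M. LEWIS AND V. TORCZON, *Pattern search methods for linearly constrained minimization*, SIAM J. Optim., 10 (2000), pp. 917–941.

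[15] V. TORCZON, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.
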